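\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[numbers]{natbib}
\usepackage[colorlinks=true,allcolors=blue]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{assumption}{Assumption}
\renewcommand{\theassumption}{B\arabic{assumption}}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\E}{\mathbb{E}}
\newcommand{\Pn}{\mathbb{P}_n}
\newcommand{\FAI}{F_{\mathrm{AI}}}
\newcommand{\KL}{D_{\mathrm{KL}}}
\newcommand{\Cov}{\operatorname{Cov}}
\newcommand{\pto}{\xrightarrow{\mathbb{P}}}
\newcommand{\wto}{\overset{\mathbb{P}}{\rightsquigarrow}}

\title{\sf A Short Proof of the Bernstein--von Mises Theorem\\ for Empirical Likelihood with Generative AI}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A Dirichlet process posterior on the distribution of the data induces a posterior on the parameter of a moment condition model through exponentially tilted empirical likelihood (ETEL). Li, Kankanala and Ro\v{c}kov\'a showed that, when the prior mass is $o(\sqrt n)$, this posterior is asymptotically Gaussian around the ETEL estimator with the efficient covariance. We give a short, self-contained proof of their theorem under weaker assumptions. One convexity inequality shows that the ETEL criterion is small exactly where the averaged moments are small, and that it is nearly quadratic there. Completing a square then linearizes the ETEL functional along deterministic sequences of measures, which reduces the theorem to a central limit theorem for one Dirichlet mean. The criterion is never differentiated in the parameter, and no asymptotic theory for ETEL is assumed.
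\end{abstract}

\noindent{\it Keywords:} Bayesian bootstrap, Bernstein--von Mises theorem, Convexity, Dirichlet process, Exponentially tilted empirical likelihood.

\section{Introduction}\label{sec:intro}

Let $x$ have distribution $F_0$, and suppose that a parameter $\theta_0\in\Theta\subset\mathbb{R}^{d_\theta}$ is determined by
\begin{equation}\label{eq:mc}
\E_{F_0}[g(x,\theta_0)]=0,
\end{equation}
where $g$ is known and takes values in $\mathbb{R}^q$, possibly with $q>d_\theta$. Exponentially tilted empirical likelihood (ETEL) \cite{schennach} estimates $\theta_0$ by tilting the empirical distribution until it satisfies the restriction at $\theta$, and then choosing the $\theta$ whose tilt has the highest likelihood. Li, Kankanala and Ro\v{c}kov\'a \cite{lkr} apply the same map to a draw from a Dirichlet process posterior, whose base measure may come from a generative model. Their construction extends the Bayesian bootstrap for estimating equations \cite{ci} and for loss functions \cite{lhw,or}. It is distinct from Bayesian ETEL \cite{css}, where the prior is placed on $\theta$.

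The main theorem of \cite{lkr}, Theorem 4.2 there, is a Bernstein--von Mises (BvM) theorem for the resulting posterior when the prior mass is $o(\sqrt n)$. Its proof, the only one we know of, uses nine lemmas. It first obtains consistency from uniform convergence of the Lagrange multiplier and the criterion to their population versions. It then bounds third derivatives of the dual objective, expands the score and the Hessian of the criterion, establishes a rate, and proves a central limit theorem for the score at the ETEL estimator. The consistency of that estimator is taken from \cite{schennach}.

Our contribution is a proof that dispenses with these steps. The ETEL criterion is the value of a centered cumulant generating function $K$ at the point where $\nabla K$ equals minus the averaged moment vector. Since $K$ is convex, a bound on its curvature near the origin gives
\[
K(\eta)\ \ge\ c\,\|\eta\|\min(\|\eta\|,r)\qquad\text{for all }\eta\in\mathbb{R}^q.
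\]
Hence the multiplier is small as soon as \emph{either} the criterion or the moment vector is small. This one fact gives existence and consistency of the minimizer, as well as a quadratic approximation of the criterion. Comparing two values of the criterion then linearizes the minimizer. The argument is deterministic, so it treats the posterior draw and the estimator together. Probability enters only through a law of large numbers and the characteristic function of a gamma variable. Second derivatives of $g$, and feasibility of the tilt throughout $\Theta$, are no longer required.

Several ingredients are borrowed. The cumulant form of the criterion is Theorem 2 of \cite{schennach}. Local quadratic approximations of such criteria are standard \cite{ns,schennach}, and one also appears in \cite{lkr}. Localization by convexity is a familiar device \cite{hp}. The comparison with the minimizer of a linearized problem is that of Pakes and Pollard \cite[Theorem 3.3]{pp}; see \cite{ps} for generalized empirical likelihood without derivatives. Those criteria are maxima over the multiplier, so any trial multiplier bounds them from below. ETEL is not defined as such a maximum, and the inequality above supplies the lower bound. Our law of large numbers follows the classical proof for Banach spaces \cite{mourier}, and the normal limit of a Dirichlet mean and its derivation from gamma variables are well known \cite{lo,rv}. We prove the versions that we use.

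Section \ref{sec:etel} defines the ETEL functional and Section \ref{sec:framework} the posterior. Section \ref{sec:theory} states the results and checks that the hypotheses of \cite{lkr} imply ours. Section \ref{sec:discussion} concludes. The proofs are in Appendix \ref{sec:proofs}.

\section{Exponentially Tilted Empirical Likelihood}\label{sec:etel}

Write $Ff:=\int f\,dF$ and $g_\theta:=g(\cdot,\theta)$. For a finitely supported probability measure $F$, call a probability measure $P\ll F$ \emph{feasible} at $\theta$ if $Pg_\theta=0$. Let $P_\theta^*(F)$ minimize $\KL(P\,\|\,F)$ over feasible $P$. The ETEL criterion and functional are
\[
\ell(\theta;F):=\KL\bigl(F\,\|\,P_\theta^*(F)\bigr),\qquad
\theta^*(F)\in\arg\min_{\theta\in\Theta}\ell(\theta;F),
\]
with $\ell=\infty$ if no $P$ is feasible. Any measurable choice of minimizer is allowed. If there is no minimizer, $\theta^*(F)$ is a fixed point of $\Theta$; we will see that this has vanishing probability.

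Define the moment vector and the centered cumulant generating function by
\[
S_F(\theta):=Fg_\theta,\qquad
K_F(\eta,\theta):=\log F e^{\eta^\top\{g_\theta-S_F(\theta)\}}.
\]
The function $K_F(\cdot,\theta)$ is convex, and it vanishes at the origin together with its gradient. The criterion has the usual dual description: $\ell(\theta;F)$ is finite if and only if the first equation in
\begin{equation}\label{eq:dual}
\nabla_\eta K_F(\lambda,\theta)=-S_F(\theta),\qquad \ell(\theta;F)=K_F(\lambda,\theta)
\end{equation}
has a solution $\lambda\in\mathbb{R}^q$, and every such solution satisfies the second.

To verify this, define $P_\lambda$ by $\log(dP_\lambda/dF)=\lambda^\top\{g_\theta-S_F(\theta)\}-K_F(\lambda,\theta)$. The first equation says that $P_\lambda$ is feasible. The difference $\KL(P\,\|\,F)-\KL(P\,\|\,P_\lambda)=P\log(dP_\lambda/dF)$ is the same for all feasible $P$. A feasible $P_\lambda$ is therefore the projection, and $\ell=-F\log(dP_\lambda/dF)=K_F(\lambda,\theta)$. Conversely, if $\ell$ is finite then the projection charges every atom of $F$, so Lagrange's rule for linear constraints shows that it equals some $P_\lambda$.

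\section{Nonparametric Bayesian ETEL}\label{sec:framework}

The observations $\mathcal D_n=\{x_1,\dots,x_n\}$ are i.i.d.\ from $F_0$, and the prior on their distribution is $\mathrm{DP}(\alpha_n,\FAI)$. Algorithm 1 of \cite{lkr} draws $m=m_n\ge1$ auxiliary atoms $x_{n+1},\dots,x_{n+m}$ i.i.d.\ from $\FAI$, together with weights
\[
(v_1,\dots,v_{n+m})\sim\mathrm{Dirichlet}(a_1,\dots,a_{n+m}),\qquad
a_k:=\begin{cases}1,&k\le n,\\ \alpha_n/m,&k>n.\end{cases}
\]
The observations, the auxiliary atoms and the weights are independent. When $\alpha_n=0$ one takes $m=0$, which gives the ETEL bootstrap. Let $\mathcal D_{n,m}$ denote all $n+m$ atoms, and put
\[
A_n:=n+\alpha_n,\qquad
F_n^*:=\sum_{k}v_k\delta_{x_k},\qquad
\bar F_n:=\sum_k\frac{a_k}{A_n}\delta_{x_k},\qquad
\Pn:=\frac1n\sum_{k\le n}\delta_{x_k}.
\]
The posterior draw is $\theta^*:=\theta^*(F_n^*)$ and the standard ETEL estimator is $\hat\theta_n:=\theta^*(\Pn)$.

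\section{Asymptotic Normality}\label{sec:theory}

Set $\nu:=F_0+\FAI$, or $\nu:=F_0$ if $\alpha_n\equiv0$. Throughout, $g$ is measurable in $x$ and continuous in $\theta$.

\begin{assumption}[Identification]\label{B1}
The set $\Theta$ is compact, $\theta_0$ is the only zero of $\bar g(\theta):=F_0g_\theta$, and $\Omega(\theta):=\Cov_{F_0}(g_\theta)$ is positive definite for every $\theta\in\Theta$.
\end{assumption}

\begin{assumption}[Integrability]\label{B2}
With $M(x):=\sup_{\theta\in\Theta}\|g(x,\theta)\|$, we have $\nu e^{2\rho M}<\infty$ for some $\rho>0$.
\end{assumption}

\begin{assumption}[Smoothness]\label{B3}
Each $g(x,\cdot)$ is continuously differentiable on a closed ball $\mathcal N\subset\Theta$ of positive radius centered at $\theta_0$, and $\sup_{\theta\in\mathcal N}\|\nabla_\theta g_\theta\|$ is $\nu$-integrable. With $G(\theta):=F_0\nabla_\theta g_\theta$, the matrix $G_0:=G(\theta_0)$ has full column rank.
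\end{assumption}

Write $\Omega_0:=\Omega(\theta_0)$, $J_0:=G_0^\top\Omega_0^{-1}G_0$ and $T_0:=J_0^{-1}G_0^\top\Omega_0^{-1}$. Consistency needs only the first two assumptions.

\begin{theorem}[Posterior consistency]\label{thm:consistency}
Under Assumptions \ref{B1}--\ref{B2}, if $\alpha_n=o(n)$ then $\mathbb P(\|\theta^*-\theta_0\|>\varepsilon\mid\mathcal D_n)\pto0$ for every $\varepsilon>0$.
\end{theorem}

In the main theorem, $\wto$ means that a conditional law converges weakly in probability.

\begin{theorem}[Gaussian limit under a vanishing prior]\label{thm:main}
Under Assumptions \ref{B1}--\ref{B3}, if $0\le\alpha_n=o(\sqrt n)$ then, with no restriction on the growth of $m_n$,
\[
\sqrt n\,(\theta^*-\hat\theta_n)\mid\mathcal D_n\ \wto\ N(0,J_0^{-1}).
\]
\end{theorem}

\begin{remark}[Relation to the original hypotheses]\label{rem:hypotheses}
These two results contain Theorems 4.1 and 4.2 of \cite{lkr} in full. Only two of our conditions do not appear among the hypotheses there, and both follow from them.

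First, \cite{lkr} assumes that $\sup_{\theta\in\Theta,\eta\in\Lambda}e^{\eta^\top g_\theta}$ is $\nu$-integrable for a set $\Lambda$ with $0$ in its interior (Assumption A2(iii)--(iv), and the statement of Theorem 4.1). If $\Lambda$ contains the closed ball of radius $2\rho$ about $0$, this supremum is at least $e^{2\rho M}$. This gives Assumption \ref{B2}.

Second, Assumption A3 of \cite{lkr} requires that, for each $\theta\in\Theta$, the function $\eta\mapsto\log F_0e^{\eta^\top g_\theta}$ have a unique minimizer over $\Lambda$, lying in its interior. If $\Omega(\theta)u=0$ with $u\ne0$, then $u^\top g_\theta$ is $F_0$-almost surely constant. The function is then affine in the direction $u$ and has no such minimizer. Hence every $\Omega(\theta)$ is positive definite.

Our conditions are strictly weaker. Take $\alpha_n=0$, $g(x,\theta)=x-\theta$, $F_0$ uniform on $[0,1]$ and $\Theta=[-1,2]$. Then Assumptions \ref{B1}--\ref{B3} hold, but A3 fails because no tilt of $F_0$ has mean $2$.
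\end{remark}

\begin{remark}[The threshold $\sqrt n$]\label{rem:threshold}
If $\alpha_n/\sqrt n\to\kappa\in(0,\infty)$ and $m_n\to\infty$, the limit in Theorem \ref{thm:main} becomes $N(-\kappa T_0\FAI g_{\theta_0},J_0^{-1})$; see Appendix \ref{subsec:proof-main}. The condition on $\alpha_n$ therefore cannot be relaxed in general. The same condition appears for Dirichlet process quantiles in \cite{hjortpetrone}.
\end{remark}

\subsection{Non-vanishing AI Prior}

The proof also applies to a prior mass proportional to $n$, provided that there are enough auxiliary atoms. For $\gamma\ge0$, let $F_\gamma:=(F_0+\gamma\FAI)/(1+\gamma)$.

\begin{theorem}[Gaussian limit under a persistent prior]\label{thm:persistent}
Let $\alpha_n=\gamma n$ with $\gamma>0$, and let $n=O(m_n)$. Suppose that Assumptions \ref{B1}--\ref{B3} hold with $F_\gamma$ in place of $F_0$, and denote the corresponding $\theta_0,J_0,T_0$ by $\theta_\gamma,J_\gamma,T_\gamma$. Then
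\[
\sqrt{n+\alpha_n}\,\{\theta^*-\theta^*(\bar F_n)\}\mid\mathcal D_{n,m}\ \wto\ N(0,J_\gamma^{-1}).
\]
\end{theorem}

The companion result in \cite{lkr}, Theorem 4.5 there, is stated for every $m_n\to\infty$. We recover it only for $n=O(m_n)$.

\section{Discussion}\label{sec:discussion}

The BvM theorem for the ETEL posterior comes from a deterministic property of the ETEL functional: for finitely supported $F$ close to $F_0$,
\[
\theta^*(F)=\theta_0-T_0Fg_{\theta_0}+o(\|Fg_{\theta_0}\|).
\]
Closeness here means only that a few averages converge uniformly, at no particular rate. Another weighting scheme can thus replace the Dirichlet weights once it is shown to obey a uniform law of large numbers and a central limit theorem for the single function $g_{\theta_0}$.

The expansion has two limitations. It relies on \eqref{eq:mc} holding under the limiting law, so it does not address misspecified models. Also, for a persistent prior with $m_n=o(n)$ it bounds the remainder only by $o_p(m_n^{-1/2})$, which is too coarse on the scale of the posterior. This is the reason for the condition on $m_n$ in Theorem \ref{thm:persistent}. Neither limitation affects Theorem \ref{thm:main}.

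\clearpage
\appendix
\begin{center}
{\Large\bf SUPPLEMENTARY MATERIALS}
\end{center}

\section{Proofs for Asymptotic Normality}\label{sec:proofs}

There are four lemmas. Lemmas \ref{lem:quad} and \ref{lem:linear} concern ETEL and are deterministic. Lemmas \ref{lem:lln} and \ref{lem:clt} concern weighted averages and do not involve ETEL.

\subsection{Notation}\label{subsec:notation}

For $\|\eta\|\le\rho$, the Hessian $\nabla_\eta^2K_F$ is the tilted covariance matrix
\begin{equation}\label{eq:V}
V_F(\eta,\theta):=\frac{F(wg_\theta g_\theta^\top)}{Fw}-\frac{F(wg_\theta)F(wg_\theta)^\top}{(Fw)^2},\qquad w:=e^{\eta^\top g_\theta}.
\end{equation}
The integrands are bounded by $(1+M^2)e^{\rho M}$, which is $\nu$-integrable by Assumption \ref{B2}. By dominated convergence, $\bar g$ and $V_{F_0}$ are continuous, and so is $G$ under Assumption \ref{B3}. Note that $V_{F_0}(0,\theta)=\Omega(\theta)$. We measure closeness to $F_0$ by
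\begin{align*}
\Delta(F)&:=\sup_{\theta\in\Theta}\|S_F(\theta)-\bar g(\theta)\|+\sup_{\|\eta\|\le\rho,\ \theta\in\Theta}\|V_F(\eta,\theta)-V_{F_0}(\eta,\theta)\|,\\
\Delta'(F)&:=\Delta(F)+\sup_{\theta\in\mathcal N}\|\nabla_\theta S_F(\theta)-G(\theta)\|.
\end{align*}

The symbols $o_p$ and $O_p$ refer to the joint law of the atoms and weights. By L\'evy's continuity theorem, applied along subsequences, $X_n\mid\mathcal G_n\wto X$ is equivalent to
\[
\E\bigl|\E(e^{it^\top X_n}\mid\mathcal G_n)-\E e^{it^\top X}\bigr|\to0\qquad\text{for every }t.
\]
This property is preserved by adding $o_p(1)$ to $X_n$. By the tower property it is also preserved by conditioning on less. In particular, it implies $X_n=O_p(1)$.

\subsection{Auxiliary Lemmas for Theorem \ref{thm:consistency}}

Only the case $\gamma=0$ of the first lemma is needed for Theorems \ref{thm:consistency} and \ref{thm:main}.

\begin{lemma}[Uniform law of large numbers]\label{lem:lln}
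Let $\alpha_n/n\to\gamma\in[0,\infty)$, with $m_n\to\infty$ if $\gamma>0$. Let $Q_n$ be $F_n^*$ or $\bar F_n$, or $\Pn$ if $\gamma=0$. Suppose that $f(x,u)$ is measurable in $x$ and continuous in $u$ on a compact metric space $U$, and that $\nu\|f\|_\infty<\infty$, where $\|\cdot\|_\infty$ is the supremum norm over $U$. Then $\|Q_nf-F_\gamma f\|_\infty\pto0$.

In particular, when $\gamma=0$, we have $\Delta(Q_n)\pto0$ under Assumptions \ref{B1}--\ref{B2}, and $\Delta'(Q_n)\pto0$ under Assumptions \ref{B1}--\ref{B3}.
\end{lemma}

\begin{proof}
For a Borel set $C$, the weak law gives $\Pn(C)\pto F_0(C)$ and $\bar F_n(C)\pto F_\gamma(C)$. Given the atoms, $F_n^*(C)$ has mean $\bar F_n(C)$ and variance $\bar F_n(C)\{1-\bar F_n(C)\}/(A_n+1)\le1/n$. The claim therefore holds when $x\mapsto f(x,\cdot)$ takes finitely many values.

The space of continuous functions on $U$ is separable, so for general $f$ and $\varepsilon>0$ there is such a simple function $\tilde f$ with $\nu\|f-\tilde f\|_\infty<\varepsilon$. Since $\E Q_n\le\nu$ and $F_\gamma\le\nu$ as measures, $\E\|(Q_n-F_\gamma)(f-\tilde f)\|_\infty<2\varepsilon$. Markov's inequality gives the claim.

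For the last statement, take $f$ to be $g_\theta$, $\nabla_\theta g_\theta$ and each integrand in \eqref{eq:V}. The limiting denominator $F_0w$ is positive and continuous on a compact set, hence bounded away from zero.
\end{proof}

\begin{lemma}[Quadratic equivalence]\label{lem:quad}
Under Assumptions \ref{B1}--\ref{B2}, let $F_n$ be nonrandom, finitely supported probability measures with $\Delta(F_n)\to0$.
\begin{enumerate}
\item[(i)] For any sequence $\theta_n\in\Theta$, put $\ell_n:=\ell(\theta_n;F_n)$ and $S_n:=S_{F_n}(\theta_n)$. Then $\ell_n\to0$ if and only if $S_n\to0$, and in that case
\[
2\ell_n=S_n^\top\Omega(\theta_n)^{-1}S_n+o(\|S_n\|^2).
\]
\item[(ii)] For large $n$, $\ell(\cdot;F_n)$ attains its minimum, and $\theta^*(F_n)\to\theta_0$ for any choice of minimizers.
\end{enumerate}
\end{lemma}

\begin{proof}
The matrices $V_{F_0}(0,\theta)$ are positive definite and $\Theta$ is compact. By continuity and $\Delta(F_n)\to0$, there are $c>0$ and $r\in(0,\rho]$ such that $V_{F_n}(\eta,\theta)\succeq2cI$ for $\|\eta\|\le r$, all $\theta$ and all large $n$. Taylor's formula for $\|\eta\|\le r$, and convexity along rays beyond that, give
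\begin{equation}\label{eq:key}
K_{F_n}(\eta,\theta)\ \ge\ c\,\|\eta\|\min(\|\eta\|,r)\qquad\text{for all }\eta\in\mathbb{R}^q,\ \theta\in\Theta.
\end{equation}

(i) We claim that under either hypothesis, \eqref{eq:dual} at $(\theta_n,F_n)$ has a solution $\lambda_n$ for large $n$, with $\lambda_n\to0$. If $\ell_n\to0$, a solution exists because $\ell_n$ is eventually finite, and $K_{F_n}(\lambda_n,\theta_n)=\ell_n\to0$ forces $\lambda_n\to0$ by \eqref{eq:key}. If $S_n\to0$, then eventually $\|S_n\|<cr$. The function $K_{F_n}(\eta,\theta_n)+\eta^\top S_n$ vanishes at $0$ and, by \eqref{eq:key}, is positive for $\|\eta\|>\|S_n\|/c$. It thus has a minimizer $\lambda_n$ with $\|\lambda_n\|\le\|S_n\|/c$, and this solves \eqref{eq:dual}.

Since $\lambda_n\to0$, we have $V_{F_n}(\cdot,\theta_n)=\Omega(\theta_n)+o(1)$ uniformly on the segment $[0,\lambda_n]$. Taylor's formula turns the two equations in \eqref{eq:dual} into
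\[
-S_n=\{\Omega(\theta_n)+o(1)\}\lambda_n,\qquad
2\ell_n=\lambda_n^\top\{\Omega(\theta_n)+o(1)\}\lambda_n.
\]
As $\Omega$ and $\Omega^{-1}$ are bounded on $\Theta$, both $S_n$ and $\ell_n$ tend to zero, and eliminating $\lambda_n$ gives the expansion.

(ii) Since $S_{F_n}(\theta_0)\to0$, part (i) gives $\ell(\theta_0;F_n)\to0$. So for large $n$ we may restrict the minimization to the nonempty set $\{\theta:\ell(\theta;F_n)\le cr^2\}$, where $\|\lambda\|\le r$ by \eqref{eq:key}. A minimizer is then found by minimizing the continuous function $K_{F_n}$ over the compact set of pairs $(\lambda,\theta)$ with $\|\lambda\|\le r$ and $\nabla_\eta K_{F_n}(\lambda,\theta)=-S_{F_n}(\theta)$.

Any minimizers $\theta_n$ satisfy $0\le\ell(\theta_n;F_n)\le\ell(\theta_0;F_n)\to0$. By (i), $S_{F_n}(\theta_n)\to0$, and hence $\bar g(\theta_n)\to0$. Compactness of $\Theta$ and uniqueness of the zero give $\theta_n\to\theta_0$.
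\end{proof}

\subsection{Proof of Theorem \ref{thm:consistency}}

\begin{proof}
Lemma \ref{lem:quad}(ii) holds for every sequence, so for each $\varepsilon>0$ there is $\delta>0$ such that $\Delta(F)<\delta$ implies $\|\theta^*(F)-\theta_0\|\le\varepsilon$. The conditional probability in the theorem therefore has expectation at most $\mathbb P\{\Delta(F_n^*)\ge\delta\}$, which tends to zero by Lemma \ref{lem:lln}.
\end{proof}

\subsection{Auxiliary Lemmas for Theorem \ref{thm:main}}

\begin{lemma}[Linearization]\label{lem:linear}
Under Assumptions \ref{B1}--\ref{B3}, let $F_n$ be nonrandom, finitely supported probability measures with $\Delta'(F_n)\to0$, and put $s_n:=F_ng_{\theta_0}$. Then
\[
\theta^*(F_n)-\theta_0=-T_0s_n+o(\|s_n\|).
\]
\end{lemma}

\begin{proof}
Note that $s_n\to0$. For any $h_n\to0$, integrating $\nabla_\theta S_{F_n}$ along a segment gives $S_{F_n}(\theta_0+h_n)=s_n+G_0h_n+o(\|h_n\|)$. Put $b_n:=-T_0s_n$. Applying Lemma \ref{lem:quad}(i) and completing the square,
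\begin{align*}
2\ell(\theta_0+h_n;F_n)
&=(s_n+G_0h_n)^\top\Omega_0^{-1}(s_n+G_0h_n)+o(\|s_n\|^2+\|h_n\|^2)\\
&=C_n+(h_n-b_n)^\top J_0(h_n-b_n)+o(\|s_n\|^2+\|h_n-b_n\|^2),
\end{align*}
where $C_n:=s_n^\top\Omega_0^{-1}s_n-b_n^\top J_0b_n$ does not depend on $h_n$.

Use this once with $b_n$ in place of $h_n$, and once with $h_n:=\theta^*(F_n)-\theta_0$, which tends to zero by Lemma \ref{lem:quad}(ii). For large $n$ we have $\theta_0+b_n\in\Theta$, so $\ell(\theta_0+h_n;F_n)\le\ell(\theta_0+b_n;F_n)$. Therefore
\[
(h_n-b_n)^\top J_0(h_n-b_n)\le o(\|s_n\|^2+\|h_n-b_n\|^2).
\]
Since $J_0$ is positive definite, $h_n-b_n=o(\|s_n\|)$.
\end{proof}

Because the lemma holds for every sequence, for each $\varepsilon>0$ there is $\delta>0$ such that $\Delta'(F)<\delta$ implies $\|\theta^*(F)-\theta_0+T_0Fg_{\theta_0}\|\le\varepsilon\|Fg_{\theta_0}\|$. Consequently, random measures $Q_n$ with $\Delta'(Q_n)\pto0$ and $Q_ng_{\theta_0}=O_p(n^{-1/2})$ satisfy
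\begin{equation}\label{eq:linear}
\theta^*(Q_n)=\theta_0-T_0Q_ng_{\theta_0}+o_p(n^{-1/2}).
\end{equation}

\begin{lemma}[Normal limit of a Dirichlet mean]\label{lem:clt}
Let $\alpha_n$ and $m_n$ be as in Lemma \ref{lem:lln}, and let $z$ be a vector-valued function with $\nu\|z\|^3<\infty$. Then $W_n:=\sqrt{A_n}\,(F_n^*-\bar F_n)z$ satisfies
\[
W_n\mid\mathcal D_{n,m}\ \wto\ N\bigl(0,\Cov_{F_\gamma}(z)\bigr).
\]
\end{lemma}

\begin{proof}
Write $v_k=Y_k/Y$, where the $Y_k\sim\mathrm{Gamma}(a_k,1)$ are independent of each other and of the atoms, and $Y:=\sum_kY_k$. The ratio $Y/A_n$ has mean $1$ and variance $1/A_n$, so it suffices to prove the claim for $(Y/A_n)W_n$. For fixed $t$,
\[
\frac{Y}{A_n}\,t^\top W_n=\sum_kY_ku_k,\qquad u_k:=\frac{t^\top\{z(x_k)-\bar F_nz\}}{\sqrt{A_n}}.
\]
For real $u$, the function $-\log(1-iu)-iu+u^2/2$ has derivative $-iu^2/(1-iu)$, so its modulus is at most $|u|^3/3$. Since $\sum_ka_ku_k=0$,
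\[
\E\bigl(e^{i\sum_kY_ku_k}\mid\mathcal D_{n,m}\bigr)=\prod_k(1-iu_k)^{-a_k}
=\exp\Bigl\{-\frac12\sum_ka_ku_k^2+O\Bigl(\sum_ka_k|u_k|^3\Bigr)\Bigr\}.
\]
By Lemma \ref{lem:lln}, $\sum_ka_ku_k^2=t^\top\Cov_{\bar F_n}(z)\,t\pto t^\top\Cov_{F_\gamma}(z)\,t$ and $\sum_ka_k|u_k|^3=O_p(A_n^{-1/2})$. Bounded convergence completes the proof.
\end{proof}

\subsection{Proof of Theorem \ref{thm:main}}\label{subsec:proof-main}

\begin{proof}
Take $z:=g_{\theta_0}$ and $\gamma=0$ in Lemma \ref{lem:clt}. Then
\[
\sqrt n\,(F_n^*-\Pn)z=\sqrt{\frac{n}{A_n}}\,W_n+R_n,\qquad
R_n:=\frac{\sqrt n\,\alpha_n}{A_n}\Bigl\{\frac1m\sum_{k>n}z(x_k)-\Pn z\Bigr\},
\]
with $R_n:=0$ if $\alpha_n=0$. Whatever the value of $m$, $\E\|R_n\|\le(\alpha_n/\sqrt n)\,\nu\|z\|\to0$. Since $F_0z=0$, we have $\Pn z=O_p(n^{-1/2})$, and the display gives $F_n^*z=O_p(n^{-1/2})$.

By Lemma \ref{lem:lln}, \eqref{eq:linear} therefore applies to both $F_n^*$ and $\Pn$. Subtracting,
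\[
\sqrt n\,(\theta^*-\hat\theta_n)=-T_0\sqrt n\,(F_n^*-\Pn)z+o_p(1)=-T_0W_n+o_p(1).
\]
By Lemma \ref{lem:clt}, the law of the right side given $\mathcal D_{n,m}$, and hence given $\mathcal D_n$, converges weakly in probability to $N(0,T_0\Omega_0T_0^\top)=N(0,J_0^{-1})$.
\end{proof}

In the setting of Remark \ref{rem:threshold}, the only change is that $R_n\pto\kappa\FAI z$, which shifts the limit by $-\kappa T_0\FAI z$.

\subsection{Proof of Theorem \ref{thm:persistent}}

\begin{proof}
Define $\Delta'$ with $F_\gamma$ in place of $F_0$. The deterministic Lemmas \ref{lem:quad} and \ref{lem:linear}, applied to the law $F_\gamma$, give \eqref{eq:linear} with $(\theta_\gamma,T_\gamma)$ in place of $(\theta_0,T_0)$. Lemma \ref{lem:lln} gives $\Delta'(F_n^*)\pto0$ and $\Delta'(\bar F_n)\pto0$.

Let $z:=g_{\theta_\gamma}$. The vector $\bar F_nz$ has mean $F_\gamma z=0$ and covariance $O(1/n+1/m_n)=O(1/n)$. It is thus $O_p(n^{-1/2})$, and by Lemma \ref{lem:clt} so is $F_n^*z$. Applying \eqref{eq:linear} to both measures and subtracting,
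\[
\sqrt{A_n}\,\{\theta^*-\theta^*(\bar F_n)\}=-T_\gamma W_n+o_p(1).
\]
The result follows from Lemma \ref{lem:clt}, since $T_\gamma\Cov_{F_\gamma}(z)\,T_\gamma^\top=J_\gamma^{-1}$.
\end{proof}

\end{document}
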